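\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{The Limits of Geometric Opinion Polarization:\\
Uniformly Random Interventions with Unequal Strengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the geometric model of Hązła, Jin, Mossel and Ramnarayan, uniformly random
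interventions drive all opinions to a pair of antipodal points, provided that
every agent responds with the same strength. We determine how much of this
survives when the strengths differ. For any number $d\ge2$ of topics and any
distinct strengths, we find the limiting joint law of the opinions in closed
form: its density is a power of a Pick determinant. It follows that two agents
with strengths in a fixed compact subset of $(0,\infty)$ are nearly polarized
in the long run if and only if their strengths differ by $o(d^{-1/2})$. When
$n\ge d$ strengths are drawn from a fixed continuous density on a compact
interval of positive numbers and $d\to\infty$, the long-run opinions spread
over $(C+o(1))\sqrt d$ effective axes, for an explicit $C$. In fixed dimension,
two agents with nearly equal strengths keep switching between agreement and
opposition, and we compute the asymptotic rate of these switches.
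\end{abstract}

\section{Introduction}

Opinions on unrelated topics often line up along a single axis. Hązła, Jin,
Mossel and Ramnarayan~\cite{HJMR} proposed a simple mechanism for this. Opinions
are unit vectors, everybody hears the same messages, and each agent moves
towards a message or away from it in proportion to their prior agreement. Their
first theorem says that even uniformly random messages polarize completely. In
every dimension, the angle between any two opinions tends almost surely to $0$
or to $\pi$.

The theorem assumes that all agents respond to messages with the same strength.
Since no population is that uniform, one would like to know how far the
assumption can be relaxed. The question comes up twice in~\cite{HJMR}. Strengths
that vary across agents are listed as future work in Section~1.5. They also
appear, less visibly, in Section~1.4, where agents are allowed different
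``budgets of importance'' and the results are asserted to carry over.

It is easy to see that exact polarization cannot be permanent in this setting,
because a message separates two equal opinions held with different strengths.
The real question is how much polarization remains. We answer it by solving the
model with unequal strengths: its long-run law has an explicit density for any
number of agents and topics. The formula shows that the tolerance of
polarization to unequal strengths is of order $d^{-1/2}$, where $d$ is the
number of topics. For any fixed difference in strengths, two agents end up
nearly orthogonal once there are enough topics.

\subsection{Model definition}

There are $n$ agents and $d\ge2$ topics. Agent $i$ has a fixed \emph{strength}
$\eta_i>0$ and, at time $t=1,2,\ldots$, an opinion $u_i^{(t)}\in S^{d-1}$. We
write $[x]:=x/\|x\|$. An \emph{intervention} $v^{(t)}\in S^{d-1}$ acts on all
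agents by
\begin{equation}\label{eq:rule}
 u_i^{(t+1)}=\Big[u_i^{(t)}+\eta_i\ip{u_i^{(t)}}{v^{(t)}}\,v^{(t)}\Big]\;.
\end{equation}
The model of~\cite{HJMR} is the case $\eta_1=\dots=\eta_n$. Except in
Section~\ref{sec:short}, the interventions are independent samples from the
uniform probability measure $\nu$ on $S^{d-1}$.

We call $c_{ij}:=\ip{u_i}{u_j}$ the \emph{correlation} of two agents. Our results
are expressed through their \emph{mismatch}
\[
 \tau_{ij}:=\frac{\eta_j-\eta_i}{\eta_i+\eta_j+\eta_i\eta_j}\in(-1,1)\;.
\]
When the strengths lie in a fixed compact subset of $(0,\infty)$, the mismatch is
comparable to $\eta_j-\eta_i$.

\subsection{Example}

Take two agents with $\eta_1=1$ and $\eta_2=3/2$, so that $\tau_{12}=1/8$. Let
$\theta_0$ be the angle between two independent uniform unit vectors. By
Corollary~\ref{cor:pair}, whatever the initial opinions, the angle between the
agents converges in law to the angle $\theta$ given by
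$\tan\theta=\frac18\tan\theta_0$. The distance from polarization,
$\min(\theta,\pi-\theta)$, has the following medians, rounded to whole degrees.
\begin{center}
\begin{tabular}{l|cccc}
 number of topics & $2$ & $10$ & $100$ & $1000$\\\hline
 median distance & $7^\circ$ & $28^\circ$ & $61^\circ$ & $80^\circ$
\end{tabular}
\end{center}
With equal strengths, every entry would be zero.

\subsection{Outline of our results}

In Section~\ref{sec:law} we treat the \textbf{asymptotic scenario}. If the
strengths are distinct, then from every initial configuration the law of the
opinions converges in total variation to the law with density
\[
 \prod_{i<j}|\tau_{ij}|\cdot
 \det\Big(\sqrt{1-\tau_{ij}^2}\;\ip{u_i}{u_j}\Big)_{i,j\le n}^{-d/2}
\]
with respect to $\nu^n$. We also show how to sample this law from $n$ independent
uniform vectors. Under it, $c_{ij}^2$ is close to $1$ exactly when
$\sqrt d\,|\tau_{ij}|$ is small, and close to $0$ exactly when
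$\sqrt d\,|\tau_{ij}|$ is large.

In Section~\ref{sec:many} we study this law for \textbf{many topics}. For finitely
many agents whose strengths differ by order $d^{-1/2}$, the correlations converge
to those of the eigenvectors of a triangular Gaussian matrix. For $n\ge d$ agents
with strengths drawn from a fixed continuous density on a compact interval, the
effective number of axes of disagreement is asymptotic to an explicit multiple of
$\sqrt d$, and the leading axis explains a $d^{-1/2+o(1)}$ share of the opinions.

In Section~\ref{sec:switch} we fix $d$ and consider two agents with
\textbf{nearly equal strengths}, in the stationary regime. At a typical time they
look polarized, but they do not stay in their camps. As $\tau_{12}\to0$, on the
time scale $1/|\tau_{12}|$, they switch between agreement and opposition at the
rings of a Poisson clock. We compute its rate.

In Section~\ref{sec:short} we give a \textbf{short-term} bound. The loss of
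polarization above the threshold also occurs for all isotropic interventions with
Gaussian-order fourth moments, within a number of steps of order
$d/(\eta_1-\eta_2)^2$.

\subsection{Design choices}\label{sec:design}

\paragraph{Strengths and budgets}
In the variant of~\cite[Section~1.4]{HJMR}, opinion $u_i$ has a fixed norm
$\ell_i$, is updated to $u_i+\eta\ip{u_i/\ell_i}{v}v$, and is then rescaled to
norm $\ell_i$. The directions $u_i/\ell_i$ follow~\eqref{eq:rule} with
$\eta_i=\eta/\ell_i$. Our results therefore apply to that variant. They show that
the theorem on random interventions does not carry over to it when two budgets
differ.

\paragraph{Measuring polarization}
For a pair of agents we use $c_{ij}^2$, which equals $1$ exactly when
$u_i=\pm u_j$. For a population we use the matrix
\[
 \Sigma:=\frac1n\sum_{i=1}^n u_iu_i^{\top}\;,
\]
which has trace one. Its largest eigenvalue $\lambda_{\max}(\Sigma)$ is the share
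of the opinions explained by the best single axis. We call $1/\tr\Sigma^2$ the
\emph{effective number of axes}. It is $1$ for a polarized population, and $k$ for
a population divided equally among $k$ orthogonal axes.

\subsection{Other variants}

With $\kappa_i:=\eta_i/(2+\eta_i)$ we have
$\tau_{ij}=(\kappa_j-\kappa_i)/(\kappa_j+\kappa_i)$. Hence our law remains
stationary when the strengths follow any deterministic schedule that preserves
the ratios of the $\kappa_i$. On the other hand, the exact formula relies on the
uniform distribution of the interventions. For other distributions we prove only
the one-sided bound of Section~\ref{sec:short}.

\section{Related works}

The closest result is~\cite[Theorem~3.1]{HJMR}, described above. Gaitonde,
Kleinberg and Tardos~\cite{GKT} extended almost sure polarization to a signed
update rule with a common strength, allowing non-uniform interventions, and to a
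``party model''. They also separated strong from weak polarization. Alidou et
al.~\cite{ABH+} and Alidou, Baligács and Hązła~\cite{ABH} proved polarization when
agents influence each other in pairs. In all these results, polarized
configurations are absorbing and the task is to show that the process approaches
them. In our setting they are not absorbing, and the object to find is a
non-degenerate stationary law. We know of no earlier analysis of it. Unequal
susceptibility has been studied for scalar opinions on networks, for example
in~\cite{AKPT}.

Our law is a stationary measure for a product of random matrices in
$GL_d(\R)^n$. Such measures are rarely explicit; see~\cite{MTW} for some
$2\times2$ examples. For one agent, rotation invariance gives the answer at once.
For several agents it does not constrain the law of their correlations.

Several ideas come from other fields. The map~\eqref{eq:rule} has the form of one
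half of the Yang--Baxter map for collisions of matrix solitons~\cite{GV}, which is
what suggested looking for an exact solution. Building a multi-type stationary law
from independent inputs is in the spirit of Ferrari and Martin~\cite{FM}. The
elimination step in Section~\ref{sec:sampler} is the classical Schur algorithm for
Pick matrices, see~\cite{KS}. Lemma~\ref{lem:change} is the standard computation
behind the angular Gaussian distribution~\cite{Tyl}. Recursions like the one in
Lemma~\ref{lem:limit} are familiar from the study of eigenvectors of non-Hermitian
random matrices~\cite{CM,BD}. Finally, the identity that gives the switching rate
in Section~\ref{sec:switch} is an instance of Goldie's formula for the tail of a
random affine recursion~\cite{Gol}. We prove the versions of these facts that we
need.

\section{Asymptotic scenario: the exact limit law}\label{sec:law}

We write $u=(u_1,\ldots,u_n)$ for a configuration of opinions.

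\begin{theorem}\label{thm:law}
Let $d\ge2$ and let $\eta_1,\ldots,\eta_n>0$ be distinct. Then
\begin{equation}\label{eq:density}
 p(u):=\prod_{i<j}|\tau_{ij}|\cdot
 \det\Big(\sqrt{1-\tau_{ij}^2}\;\ip{u_i}{u_j}\Big)_{i,j\le n}^{-d/2}
\end{equation}
is a positive continuous probability density with respect to $\nu^n$, and the law
$\mu:=p\,\nu^n$ is stationary under uniformly random interventions. From every
initial configuration, the law of $u^{(t)}$ converges to $\mu$ in total variation,
and the time average of any bounded measurable function of $u^{(t)}$ converges
almost surely to its $\mu$-mean.
\end{theorem}

Any subset of the agents evolves on its own. So the marginals of $\mu$ are given
by the same formula, applied to that subset.

The law has a second description. For a unit vector $v$ and a real $z\neq0$, let
\[
 B_v(z):=I+(z-1)vv^{\top}\;.
\]
This matrix has determinant $z$ and inverse $B_v(1/z)$. The
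rule~\eqref{eq:rule} reads $u_i\mapsto[B_v(1+\eta_i)u_i]$.

\begin{proposition}\label{prop:sampler}
Let the strengths be distinct. The determinant in~\eqref{eq:density} is positive
for all nonzero $u_1,\ldots,u_n$. If $\xi_1,\ldots,\xi_n$ are independent uniform
unit vectors, then the vectors
\[
 u_j:=\Big[B_{\xi_1}(1/\tau_{1j})\,B_{\xi_2}(1/\tau_{2j})\cdots
 B_{\xi_{j-1}}(1/\tau_{j-1,j})\,\xi_j\Big]\;,\qquad j=1,\ldots,n\;,
\]
have joint density $p$.
\end{proposition}

\begin{corollary}\label{cor:pair}
Consider two agents with $\tau:=|\tau_{12}|>0$. Under $\mu$, their correlation $c$
has the law of
\begin{equation}\label{eq:pair}
 \frac{a}{\sqrt{a^2+\tau^2(1-a^2)}}\;,
\end{equation}
where $a$ is a coordinate of a uniform unit vector. Consequently:
\begin{enumerate}
\item $1-\tau\sqrt{\pi d/2}\le\E c^2\le 1/(d\tau^2)$.
\item Along any sequence of parameters, $\E c^2\to1$ if and only if
 $\tau\sqrt d\to0$, and $\E c^2\to0$ if and only if $\tau\sqrt d\to\infty$.
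\item From any initial opinions, almost surely, the correlations $c^{(t)}$ are
 dense in $[-1,1]$ and are positive with limiting frequency $1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Formula~\eqref{eq:pair} is Proposition~\ref{prop:sampler} for $n=2$, with
$a=\pm\ip{\xi_1}{\xi_2}$. Since $\tau<1$, it gives
\begin{equation}\label{eq:dom}
 |c|\le|a|/\tau\;,
\end{equation}
and the upper bound follows from $\E a^2=1/d$. Writing the uniform vector as a
normalized Gaussian, we get $c^2=g^2/(g^2+\tau^2\chi^2)$. Here $g$ is standard
normal and $\chi^2$ is an independent chi-square variable with $d-1$ degrees of
freedom. Bounding the density of $g$ by $1/\sqrt{2\pi}$ gives
$\E(1-c^2)\le\pi\tau\E\chi/\sqrt{2\pi}\le\tau\sqrt{\pi d/2}$. The second item
follows from the same representation, because the laws of $\chi^2/d$ for $d\ge2$
are tight in $(0,\infty)$. The third follows from the convergence of time
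averages, since~\eqref{eq:pair} is symmetric and has full support.
\end{proof}

\begin{remark}
If some strengths coincide, then agents of equal strength merge up to sign
by~\cite[Theorem~3.1]{HJMR}, and Theorem~\ref{thm:law} describes one
representative of each strength. Together, the two theorems give the limit law
of the opinions, up to signs, for arbitrary strengths.
\end{remark}

\subsection{Notation and main ingredients}

Let $z_i:=1+\eta_i$ and $h_{ij}:=z_iz_j-1$, so that $\tau_{ij}=(z_j-z_i)/h_{ij}$.
We use two identities, both checked by expanding:
\begin{align}
 \ip{B_v(z)x}{B_v(z')y}&=\ip xy+(zz'-1)\ip xv\ip yv\;,\label{eq:inner}\\
 1-\tau_{ij}\tau_{ik}&=\frac{h_{ii}h_{jk}}{h_{ij}h_{ik}}\;.\label{eq:tau}
\end{align}
For nonzero vectors $u_1,\ldots,u_n$ of any length, define the \emph{Pick matrix}
and its normalized determinant by
\[
 \Pi(u):=\Big(\frac{\ip{u_i}{u_j}}{h_{ij}}\Big)_{i,j\le n}\;,\qquad
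 D(u):=\det\Pi(u)\cdot\prod_i h_{ii}\;.
\]
By~\eqref{eq:tau} with $j=k$, the determinant in~\eqref{eq:density} equals $D(u)$.
Thus $p$ is homogeneous of degree $-d$ in each $u_i$. Such densities transform
simply under linear maps.

\begin{lemma}\label{lem:change}
Let $f:\R^d\setminus\{0\}\to(0,\infty)$ be continuous and homogeneous of degree
$-d$, and let $A$ be invertible. If $y$ has density $f$ with respect to $\nu$,
then $[Ay]$ has density $x\mapsto f(A^{-1}x)/|\det A|$. In particular, for every
positive definite $S$,
\begin{equation}\label{eq:angular}
 \int(v^{\top}Sv)^{-d/2}\,d\nu(v)=(\det S)^{-1/2}\;.
\end{equation}
\end{lemma}

\begin{proof}
Let $g$ be bounded and homogeneous of degree $0$. In polar coordinates,
$\int gf\,d\nu=\omega_d^{-1}\int_{\{f\ge1\}}g(x)\,dx$, where $\omega_d$ is the
volume of the unit ball. Apply this to $g\circ A$ and substitute $x'=Ax$.
For~\eqref{eq:angular}, take $f(x)=\|x\|^{-d}$ and $A=S^{-1/2}$.
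\end{proof}

Besides Proposition~\ref{prop:sampler}, the theorem needs two claims. Let $N:=2n$,
and let $\Phi(u;v^{(1)},\ldots,v^{(N)})$ be the configuration reached from $u$
after the listed interventions.

\begin{claim}\label{cl:stationary}
The law $\mu$ is stationary.
\end{claim}

\begin{claim}\label{cl:onto}
If $v$ is orthogonal to none of the $u_i$, then the derivative of
$\Phi(u;\cdot)$ at $(v,\ldots,v)$ is surjective.
\end{claim}

\begin{proof}[Proposition~\ref{prop:sampler} and the two claims imply
Theorem~\ref{thm:law}]
Only the convergence statements remain. For each $u$, the map $\Phi(u;\cdot)$ is
real analytic on a connected manifold and has a regular point. Its critical points
therefore form a null set. Hence the law of $u^{(N+1)}$ is absolutely continuous
with respect to $\mu$, whatever the initial configuration.

Let $Q$ be the $N$-step transition operator on $L^2(\mu)$. We show that it is a
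strict contraction on functions of mean zero. Fix a configuration $y$, choose $v$
orthogonal to no $y_i$, and let $x$ satisfy $\Phi(x;v,\ldots,v)=y$. Then $v$ is
orthogonal to no $x_i$, so $(u,\mathbf v)\mapsto(u,\Phi(u;\mathbf v))$ is a
submersion at $(x;v,\ldots,v)$. Since $p$ is positive and continuous, there are
open sets $U\ni x$, $V\ni y$ and $\eps>0$ such that the stationary law of
$(u^{(1)},u^{(N+1)})$ dominates $\eps\,\mu|_U\otimes\mu|_V$. Writing $g_V$ for the
mean of $g\in L^2(\mu)$ on $V$, we obtain
\[
 \|g\|^2-\|Qg\|^2=\E\big(g(u^{(N+1)})-Qg(u^{(1)})\big)^2
 \ge\eps\mu(U)\,e_V\;,\qquad e_V:=\int_V(g-g_V)^2\,d\mu\;.
\]
Cover $(S^{d-1})^n$ by finitely many such sets $V$. Their intersection graph is
connected, and $\mu(V\cap V')(g_V-g_{V'})^2\le2(e_V+e_{V'})$. So the variance of
$g$ is at most $C\sum_Ve_V$, with $C$ independent of $g$. It follows that
$\|Qg\|\le\lambda\|g\|$ for some $\lambda<1$ and all $g$ of mean zero.

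The adjoint of $Q$ obeys the same bound. Thus, along multiples of $N$, every
initial law with a density in $L^2(\mu)$ converges to $\mu$ in total variation. By
approximation, so does every absolutely continuous law. The distance to $\mu$ never
increases, so convergence holds along all times. The bound also shows that the
stationary chain is ergodic. Birkhoff's theorem then gives convergence of time
averages for every absolutely continuous initial law. By the first paragraph, both
conclusions extend to every initial configuration.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sampler}}\label{sec:sampler}

We use induction on $n$. For $n=1$ we have $D(u)=\|u_1\|^2$ and there is nothing to
prove. Let $D'$ and $p'$ denote the functions $D$ and $p$ for agents $2,\ldots,n$.

Assume $\|u_1\|=1$, and put $a_j:=\ip{u_1}{u_j}$ and
$y_j:=B_{u_1}(\tau_{1j})u_j$ for $j\ge2$. By~\eqref{eq:tau} and~\eqref{eq:inner},
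the Schur complement of the entry $\Pi_{11}=1/h_{11}$ has entries
\[
 \frac{\ip{u_j}{u_k}}{h_{jk}}-\frac{h_{11}a_ja_k}{h_{1j}h_{1k}}
 =\frac{\ip{u_j}{u_k}+(\tau_{1j}\tau_{1k}-1)a_ja_k}{h_{jk}}
 =\frac{\ip{y_j}{y_k}}{h_{jk}}\;.
\]
Therefore $D(u)=D'(y_2,\ldots,y_n)$. The $y_j$ are nonzero because
$\tau_{1j}\ne0$, so $D(u)>0$.

In the construction of the proposition, $u_1=\xi_1$ is uniform. By induction, the
other vectors are obtained by applying the matrices $B_{u_1}(1/\tau_{1j})$ to an
independent sample from $p'$ and normalizing. Apply Lemma~\ref{lem:change} to one
agent at a time. The conditional density of $(u_2,\ldots,u_n)$ given $u_1$ is
\[
 \prod_{j\ge2}|\tau_{1j}|\cdot p'(y_2,\ldots,y_n)=p(u)\;.
\]
This completes the induction.\qed

\subsection{Proof of Claim~\ref{cl:stationary}}

For a configuration $u$, let $u^v:=(B_v(1/z_i)u_i)_{i\le n}$, without
normalization. By Lemma~\ref{lem:change}, one random intervention turns the density
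$p$ into
\begin{equation}\label{eq:next}
 u\mapsto\prod_iz_i^{-1}\int p(u^v)\,d\nu(v)\;.
\end{equation}
Fix $u$, write $\Pi=\Pi(u)$, and let $M$ be the $d\times n$ matrix with columns
$u_i/z_i$. The key point is that an intervention changes the Pick matrix by a
matrix of rank at most one. Indeed, by~\eqref{eq:inner},
\[
 \Pi(u^v)_{ij}=\Pi_{ij}-\frac{\ip{u_i}v\ip{u_j}v}{z_iz_j}\;,
 \qquad\text{that is,}\qquad \Pi(u^v)=\Pi-M^{\top}vv^{\top}M\;.
\]
As $\|v\|=1$, this gives
\[
 \det\Pi(u^v)=\det\Pi\cdot v^{\top}Sv\;,\qquad S:=I-M\Pi^{-1}M^{\top}\;.
\]
Both determinants are positive for every $v$, so $S$ is positive definite. Next,
\[
 (\Pi-M^{\top}M)_{ij}
 =\ip{u_i}{u_j}\Big(\frac1{z_iz_j-1}-\frac1{z_iz_j}\Big)
 =\frac{\Pi_{ij}}{z_iz_j}\;.
\]
Using $\det(I-XY)=\det(I-YX)$, we conclude that
\[
 \det S=\frac{\det(\Pi-M^{\top}M)}{\det\Pi}=\prod_iz_i^{-2}\;.
\]
Now~\eqref{eq:angular} gives $\int p(u^v)\,d\nu(v)=p(u)\prod_iz_i$. So the
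density~\eqref{eq:next} is $p$.\qed

\subsection{Proof of Claim~\ref{cl:onto}}

Fix $w\perp v$ and move the $t$-th intervention with velocity $\beta_tw$. Let
$q(x):=\sum_{t=1}^N\beta_tx^{t-1}$. The derivative of the product of the $N$
matrices acting on agent $i$ is
\[
 \eta_i\sum_{t=1}^N\beta_tB_v(z_i)^{N-t}(wv^{\top}+vw^{\top})B_v(z_i)^{t-1}
 =\eta_i\Big(q(z_i)\,wv^{\top}+z_i^{N-1}q(1/z_i)\,vw^{\top}\Big)\;.
\]
The $N$ numbers $z_i^{\pm1}$ are distinct. Given $j$, we can therefore choose $q$
equal to $1$ at $z_j$ and to $0$ at all the others. Then only agent $j$ moves, and
its unnormalized final opinion has velocity $\eta_j\ip{u_j}vw$. These velocities
fill $v^\perp$. Since $B_v(z_j)^Nu_j\notin v^\perp$, after normalization they fill
the tangent space at the final opinion of agent $j$.\qed

\section{Many topics: the effective number of axes}\label{sec:many}

In this section the opinions have law $\mu$ and $d\to\infty$. In other words, the
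limit in time is taken first. We start with the critical window found in
Corollary~\ref{cor:pair}.

\begin{theorem}\label{thm:window}
Fix $\eta>0$ and distinct reals $x_1,\ldots,x_n$, and let
$\eta_i=\eta+\eta(2+\eta)x_i/\sqrt d$. Let $G$ be the upper triangular matrix with
diagonal $x_1,\ldots,x_n$ and independent standard normal entries above it. Let
$y_j$ be its eigenvector for $x_j$ with $j$-th coordinate $1$. As $d\to\infty$, the
matrix $(c_{ij})$ converges in law to $(\ip{[y_i]}{[y_j]})$.
\end{theorem}

For a population with a fixed spread of strengths, the outcome lies between the
single axis of a polarized population and the order $d$ axes of independent
opinions.

\begin{theorem}\label{thm:axes}
Let $f$ be a continuous probability density on a compact interval
$I\subset(0,\infty)$. Draw $n\ge d$ strengths independently from $f$, and then draw
the opinions from $\mu$. As $d\to\infty$,
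\[
 \sqrt d\,\tr\Sigma^2\longrightarrow
 A:=\sqrt{2\pi}\int_I\eta(2+\eta)f(\eta)^2\,d\eta
\]
in probability. Moreover, for a constant $C=C(f)$, with probability tending to one,
\[
 \frac{A}{2\sqrt d}\le\lambda_{\max}(\Sigma)\le\frac{C\log^{3/2}d}{\sqrt d}\;.
\]
\end{theorem}

\begin{remark}
The effective number of axes is thus $(1+o(1))\sqrt d/A$. There are also no large
camps. For every unit vector $w$, the fraction of agents with
$|\ip{u_i}w|\ge1/2$ is at most $4\lambda_{\max}(\Sigma)$, which tends to zero in
probability.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:window}}

We prove a slightly more general statement, which is used again below.

\begin{lemma}\label{lem:limit}
Fix $n$, and suppose that $1/(\sqrt d\,\tau_{ij})\to b_{ij}\in\R$ for all $i<j$. Let
$g_{ik}$, $i<k$, be independent standard normals. Define $y_j\in\R^n$ by
$y_j(j)=1$, by $y_j(i)=0$ for $i>j$, and by
\[
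 y_j(i)=b_{ij}\sum_{i<k\le j}g_{ik}\,y_j(k)\qquad\text{for }i=j-1,\ldots,1\;.
\]
Then $(c_{ij})$ converges in law to $(\ip{[y_i]}{[y_j]})$.
\end{lemma}

\begin{proof}
Multiply out the product in Proposition~\ref{prop:sampler} from right to left. The
factor $B_{\xi_i}(1/\tau_{ij})$ adds a multiple of $\xi_i$. Hence
$u_j=[\sum_{i\le j}\tilde y_j(i)\xi_i]$, where $\tilde y_j(j)=1$ and
\[
 \tilde y_j(i)=\frac{1/\tau_{ij}-1}{\sqrt d}
 \sum_{i<k\le j}\sqrt d\,\ip{\xi_i}{\xi_k}\,\tilde y_j(k)\;.
\]
Write the $\xi_i$ as normalized Gaussian vectors. By the central limit theorem,
$(\sqrt d\,\ip{\xi_i}{\xi_k})_{i<k}$ converges in law to $(g_{ik})_{i<k}$. In
particular, the Gram matrix of the $\xi_i$ tends to the identity. The lemma follows
by continuity.
\end{proof}

In Theorem~\ref{thm:window} we have $b_{ij}=1/(x_j-x_i)$, and the recursion says
exactly that $Gy_j=x_jy_j$.\qed

\subsection{Proof of Theorem~\ref{thm:axes}}

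Extend $f$ by zero outside $I$. Constants $C$ depend only on $f$. Put
$X_{ij}:=\sqrt d\,c_{ij}^2$, so that
\[
 \sqrt d\,\tr\Sigma^2=\frac{\sqrt d}n+\frac1{n^2}\sum_{i\ne j}X_{ij}\;.
\]
Let $\psi(y):=\min(1,y^{-2})$. By~\eqref{eq:dom} and $\E a^4\le3/d^2$,
\begin{equation}\label{eq:psi}
 \E\big[c_{ij}^4\mid\eta_1,\ldots,\eta_n\big]^{1/2}
 \le C\psi\big(\sqrt d\,(\eta_j-\eta_i)\big)\;.
\end{equation}

To compute $\E X_{12}$, substitute $\eta_1=\eta$ and $\eta_2=\eta+y/\sqrt d$. The
Jacobian cancels the factor $\sqrt d$. For $y\ne0$, Lemma~\ref{lem:limit} shows that
$c_{12}^2$ converges in law to $g^2/(g^2+y^2/h^2)$, where $h=\eta(2+\eta)$ and $g$
is standard normal. Since $\psi$ is integrable, dominated convergence gives
\[
 \E X_{12}\to\int_If(\eta)^2\int_{\R}\E\frac{g^2}{g^2+y^2/h^2}\,dy\,d\eta
 =\int_If(\eta)^2\,\pi h\E|g|\,d\eta=A\;.
\]

For $\E X_{12}X_{34}$, substitute also $\eta_3=\eta'$ and
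$\eta_4=\eta'+y'/\sqrt d$. If $\eta\ne\eta'$ and $y,y'\ne0$, then
Lemma~\ref{lem:limit} applies with all $b_{ij}$ zero except $b_{12}$ and $b_{34}$.
The limits of $c_{12}$ and $c_{34}$ are then functions of $g_{12}$ and $g_{34}$
respectively, so they are independent. By Cauchy--Schwarz and~\eqref{eq:psi}, the
integrand is at most $Cf(\eta)f(\eta')\psi(y)\psi(y')$. Hence
$\E X_{12}X_{34}\to A^2$.

The bound~\eqref{eq:psi} also gives $\E X_{12}X_{13}\le C$ and
$\E X_{12}^2\le C\sqrt d$. So $n^{-2}\sum_{i\ne j}X_{ij}$ has mean $A+o(1)$ and
second moment $A^2+o(1)+O(1/n+\sqrt d/n^2)$. This proves the first statement. The
lower bound on the eigenvalue follows, because
$\tr\Sigma^2\le\lambda_{\max}(\Sigma)$.

For the upper bound, note that $\lambda_{\max}(\Sigma)$ is the operator norm of the
matrix $(c_{ij}/n)$. Let $L:=2\sqrt{\log d}$, and call a pair $i\ne j$ \emph{bad} if
$|c_{ij}|>L/(\sqrt d\,|\tau_{ij}|)$. We use~\eqref{eq:dom} and the standard cap
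estimate $\Pr[|a|\ge x]\le2e^{-dx^2/2}$ \cite[Lemma~2.2]{Ball}. They show that a
pair is bad with probability at most $2/d^2$. By Markov's inequality, the bad
entries of $(c_{ij}/n)$ form a matrix of Frobenius norm at most $d^{-1/2}$, with
probability at least $1-2/d$.

The remaining entries form a symmetric matrix, whose norm is at most its largest
absolute row sum. Cut $I$ into $\lceil\sqrt d\rceil$ equal intervals. Since
$n\ge d$, the Chernoff bound shows that, with probability tending to one, each
interval contains at most $Cn/\sqrt d$ strengths. If the intervals of $i$ and $j$
are $k\ge2$ positions apart and the pair is not bad, then $|c_{ij}|\le CL/k$. Every
absolute row sum is therefore at most
\[
 \frac C{\sqrt d}\Big(3+\sum_{k=2}^{\lceil\sqrt d\rceil}\frac{CL}k\Big)
 =O\Big(\frac{\log^{3/2}d}{\sqrt d}\Big)\;.
\]
Adding the two bounds completes the proof.\qed

\section{Nearly equal strengths: camps have a finite lifetime}\label{sec:switch}

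We now look below the threshold. Fix $d\ge2$ and $\eta_1=\eta>0$, and let $\eta_2$
decrease to $\eta$, so that $\tau:=\tau_{12}\to0$. Start the two agents from $\mu$
and let
\[
 s_t:=\sgn\ip{u_1^{(t)}}{u_2^{(t)}}\;.
\]
By Corollary~\ref{cor:pair}, at any given time $u_2^{(t)}$ is close to
$s_tu_1^{(t)}$ with high probability. So $s_t$ records whether the agents are in
the same camp.

Put $h:=\eta(2+\eta)$. For a uniform unit vector $v$ with coordinates
$v_1,\ldots,v_d$, define
\[
 R:=\frac{\sqrt{1+h(v_1^2+v_2^2)}}{1+hv_1^2}\;,\qquad
 Z_d:=\int_0^\pi\sin^{d-2}\theta\,d\theta\;,\qquad
 r:=\frac{2\E[R\log R]}{\pi Z_d}\;.
\]

\begin{theorem}\label{thm:switch}
In this setting $r>0$. As $\tau\to0$, the finite-dimensional distributions of
$(s_{1+\lfloor T/\tau\rfloor})_{T\ge0}$ converge to those of the stationary Markov
process on $\{-1,1\}$ that changes sign at rate $r$.
\end{theorem}

\subsection{Notation and main ingredients}

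We use one result of~\cite{HJMR}, their Claim~3.1: for two agents of \emph{equal}
strength, a uniformly random intervention leaves the expected angle between them
unchanged.

Let $\cF_t$ be the history before the $t$-th intervention, and define
\[
 \varphi_t:=\arcsin\ip{u_1^{(t)}}{u_2^{(t)}}\;,\qquad
 H_t:=-\frac{s_t}\tau\E[\varphi_{t+1}-\varphi_t\mid\cF_t]\;.
\]
Thus $\tau H_t$ is the expected increase, in step $t$, of the angle between $u_1$
and $s_tu_2$. Replacing $\eta_2$ by $\eta_1$ in this step moves the new opinion of
the second agent by $O(\tau)$ and makes the expected increase zero. Hence
$|H_t|\le C$, uniformly for small $\tau$.

\begin{claim}\label{cl:average}
For every fixed $m$, $\Pr[s_1=\dots=s_m]\to1$ as $\tau\to0$. Furthermore, $r>0$ and
\[
 \lim_{m\to\infty}\lim_{\tau\to0}\E\Big|\frac1m\sum_{t=1}^mH_t-\pi r\Big|=0\;.
\]
\end{claim}

\begin{proof}[Claim~\ref{cl:average} implies Theorem~\ref{thm:switch}]
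Split time into blocks of length $m$ and use stationarity. Letting first $\tau\to0$
and then $m\to\infty$, we get
\[
 \E\Big|\tau\sum_{t\le T/\tau}s_t(H_t-\pi r)\Big|\to0\;,
\]
uniformly for bounded $T$. Also, $\E|\varphi_t-\frac\pi2s_t|\to0$ by
Corollary~\ref{cor:pair}.

Let $Y$ be $\cF_1$-measurable with $|Y|\le1$, and set
$F(T):=\E[Ys_{1+\lfloor T/\tau\rfloor}]$. Summing the identity
$\E[Y(\varphi_{t+1}-\varphi_t)]=-\tau\E[Ys_tH_t]$ over $t\le T/\tau$ gives
\[
 \frac\pi2\big(F(T)-F(0)\big)=-\pi r\int_0^TF(x)\,dx+o(1)\;,
\]
uniformly in $Y$ and in bounded $T$. By Gronwall's inequality,
$F(T)=e^{-2rT}F(0)+o(1)$. Since $Y$ is arbitrary,
\[
 \E[s_{1+\lfloor T/\tau\rfloor}\mid\cF_1]-e^{-2rT}s_1\to0\quad\text{in }L^1\;,
\]
again uniformly for bounded $T$. This is the transition law of the two-state
process. The opinions form a stationary Markov chain and $s_1$ is uniform, so
conditioning at successive times gives all finite-dimensional distributions.
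\end{proof}

\subsection{Proof of Claim~\ref{cl:average}}

\paragraph{Linearization}
Realize all values of $\tau$ with the same interventions and the same vectors
$\xi_1,\xi_2$ in Proposition~\ref{prop:sampler}. Then $u_1^{(t)}$ does not depend on
$\tau$, and
\[
 u_1^{(1)}=\xi_1\;,\qquad s_1u_2^{(1)}=[\xi_1+\tau W_1]\;,\qquad
 W_1:=\frac{\xi_2}{\ip{\xi_1}{\xi_2}}-\xi_1\;.
\]
Consider the smooth map $(x,z)\mapsto[B_{v^{(t)}}(z)x]$ at the point
$(u_1^{(t)},1+\eta)$. Let $J_t$ be its derivative in $x$, and let $b_t$ be $h$ times
its derivative in $z$. Both are uniformly bounded. Define
\begin{equation}\label{eq:affine}
 W_{t+1}:=J_tW_t+b_t\;,
\end{equation}
and note that $W_t\perp u_1^{(t)}$ for all $t$.

The update is odd in $x$, and $\eta_2-\eta_1=h\tau+o(\tau)$. By induction on $t$,
almost surely $s_t=s_1$ for all small enough $\tau$, and
$(s_tu_2^{(t)}-u_1^{(t)})/\tau\to W_t$. This proves the first statement of the claim.
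It also shows that $(u_1^{(t)},W_t)$ is stationary, as a limit of stationary
sequences. The first-order expansion is uniform in $v^{(t)}$, so almost surely
\[
 H_t\to\bar H_t:=\E\big[\|W_{t+1}\|\mid\cF_t\big]-\|W_t\|\;.
\]
By bounded convergence, it remains to show that $r>0$ and that the averages of
$\bar H_t$ converge to $\pi r$ in $L^1$.

\paragraph{The law of large numbers}
Write $B=B_{v^{(t)}}(1+\eta)$ and $x=u_1^{(t)}$. For a unit vector $w\perp x$, the
norm $\|J_tw\|$ is the area spanned by $Bx$ and $Bw$, divided by $\|Bx\|^2$. If $w$
is $\cF_t$-measurable, then~\eqref{eq:inner} shows that $\|J_tw\|$ has the law of $R$
and is independent of $\cF_t$. Applying~\cite[Claim~3.1]{HJMR} to an angle that
tends to zero, we find $\E R=1$. The variable $R$ is non-constant and bounded away
from $0$ and $\infty$. By Jensen's inequality,
\[
 \E\log R<0<\E[R\log R]\;.
\]
In particular, $r>0$.

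Since $\E R=1$, we have $\bar H_t=\E[\|J_tW_t+b_t\|-\|J_tW_t\|\mid\cF_t]$. This is a
bounded, rotation-invariant function of $(u_1^{(t)},W_t)$, and it is Lipschitz in
$W_t$. Let $W_t^0$ solve~\eqref{eq:affine} with $W_1^0=0$, and let $\bar H_t^0$ be
the same function of $(u_1^{(t)},W_t^0)$. The distance $\|W_t-W_t^0\|$ is $\|W_1\|$
times a product of $t-1$ independent copies of $R$, so it tends to zero almost
surely. Thus $\bar H_t-\bar H_t^0\to0$ in $L^1$. By rotation invariance,
$\bar H_t^0$ is independent of $\cF_1$. Hence the covariance of $\bar H_1$ and
$\bar H_t$ tends to zero, and the averages of the stationary sequence $\bar H_t$
converge in $L^2$ to $\E\bar H_1$.

\paragraph{The mean}
Let $X:=\|W_1\|$ and $X':=\|W_2\|$, and realize $R$ as $\|J_1W_1\|/X$. Then $X'$ has
the law of $X$, the variable $R$ is independent of $X$, and $X'-RX$ is bounded, with
mean $\E\bar H_1$.

Here the exact law enters. We have $X=|\tan\theta_0|$, where the angle $\theta_0$
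between $\xi_1$ and $\xi_2$ has density $\sin^{d-2}\theta/Z_d$ on $[0,\pi]$. So
$\Pr[X>x]\sim2/(Z_dx)$ as $x\to\infty$. Let
$K(y):=\E\min(X,y)=\int_0^y\Pr[X>x]\,dx$. By bounded convergence and $\E R=1$,
\begin{align*}
 \E[X'-RX]&=\lim_{y\to\infty}\E\big[\min(X',y)-\min(RX,y)\big]\\
 &=\lim_{y\to\infty}\E\big[R\,\big(K(y)-K(y/R)\big)\big]
 =\frac2{Z_d}\E[R\log R]=\pi r\;.
\end{align*}
This proves the claim.\qed

\section{Short-term scenario: isotropic interventions undo polarization}
\label{sec:short}

Finally, we show that the failure of polarization above the threshold needs neither
infinite time nor exactly uniform interventions.

\begin{proposition}\label{prop:short}
Suppose that, conditionally on the past, each intervention $v$ satisfies
$\E vv^{\top}=I/d$ and $\E\ip vx^4\le m/d^2$ for all unit vectors $x$. Let
$\Delta:=|\eta_1-\eta_2|$ satisfy $0<\Delta^2\le d$, and let
$h:=\max_{i=1,2}\eta_i(2+\eta_i)$. Then, from any initial opinions,
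\[
 \E\ip{u_1^{(t+1)}}{u_2^{(t+1)}}^2\le e^{-t\Delta^2/d}+\frac{9mh^2}{d\Delta^2}\;.
\]
\end{proposition}

The hypotheses hold with $m=3$ for uniform interventions, and also for uniformly
random vectors in $\{\pm d^{-1/2}\}^d$. For bounded $m$ and $h$, and
$\Delta\sqrt d\to\infty$, even two agents who start in full agreement are nearly
orthogonal once $t$ is large compared with $d/\Delta^2$.

\begin{proof}
Let $c$ and $c'$ be the correlations before and after an intervention $v$. Put
$a_i:=\ip{u_i}v$ and $Y:=h_{11}a_1^2+h_{22}a_2^2$. By~\eqref{eq:inner},
\[
 c'^2\le\frac{(c+h_{12}a_1a_2)^2}{1+Y}
 \le c^2(1-Y)+2h_{12}c\,a_1a_2+\big(Y+h_{12}|a_1a_2|\big)^2\;,
\]
where we used $1-Y\le(1+Y)^{-1}\le\min(1,1-Y+Y^2)$. Conditionally on the past,
$\E a_i^2=1/d$ and $\E a_1a_2=c/d$, and the last square has mean at most
$9mh^2/d^2$. Since $h_{11}+h_{22}-2h_{12}=\Delta^2$, the conditional mean of $c'^2$
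is at most $(1-\Delta^2/d)c^2+9mh^2/d^2$. Iterating gives the bound.
\end{proof}

\end{document}
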